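# Quasipolynomial-time trace reconstruction under unknown noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We reconstruct a string of length $n$ from deletion traces whose symbols have also been corrupted by an unknown, position-dependent noise process. We assume that every symbol is correct with probability at least $1/2+\eta$, that sets of positions more than $r$ apart receive independent noise, and that deletions are independent with a known probability. For a fixed alphabet and deletion probability, the number of traces and the running time are $\exp\big(((r+1)\eta^{-1}\log n)^{O(1)}\big)$. Lower bounds show that a power of $1/\eta$ and a power of $r$ must appear in the exponent.

The method also recovers, exactly and in quasipolynomial time, every string of probabilities whose entries are multiples of $1/M$ with $M$ polynomial in $n$. With unrestricted real entries, even approximate recovery is known to require $2^{\Omega(\sqrt n)}$ traces. As a further consequence, the output of a one-dimensional quantum circuit of polylogarithmic depth, with rational gates of bounded precision, can be learned in quasipolynomial time from copies that have lost qubits at unknown positions.

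## 1 Introduction

The recent quasipolynomial bounds for trace reconstruction [2, 11] concern a single fixed string. In sequencing, however, reads contain substitutions as well as deletions. Substitution rates vary along the sequence, neighboring errors are correlated, and the rates are not known in advance. The object that passes through the deletion channel is then a random string with an unknown law.

Rivkin, Valiant, and Valiant showed that this change can be fatal: estimating the probabilities of $n$ independent bits from their traces can require $2^{\Omega(\sqrt n)}$ samples [13]. We show that the obstruction disappears under either of two conditions. The probabilities may stay away from the decision threshold, or they may have bounded precision. Neither condition restricts the pattern of the underlying string.

### 1.1 The guarantees

A *source* is a random string $Y\in\Sigma^n$, where $n,|\Sigma|\ge2$. It is *$r$-dependent* if its restrictions to any two sets of positions at distance greater than $r$ are independent. A *trace* is obtained by drawing a fresh copy of $Y$ and keeping each symbol independently with probability $p=1-q$. The kept symbols are reported in order, without their positions.

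Our algorithms receive $n$, $\Sigma$, the rational number $p\in(0,1]$, and the parameters named in each statement. They receive nothing else about the law of $Y$. Each succeeds with probability at least $2/3$ for every admissible source. Each runs in time polynomial in its stated trace budget and the binary length of its parameters. The letter $C$ denotes an absolute constant that may change between occurrences.

**Theorem 1.1 (Unknown noise).** Let $Y$ be $r$-dependent. Suppose that some $x\in\Sigma^n$ satisfies $\Pr(Y_i=x_i)\ge 1/2+\eta$ for every $i$, where $0<\eta\le1/2$. Given $r$ and $\eta$, one can recover $x$ from
$$\exp\Big(p^{-1}\big((r+1)\,\eta^{-1}\log(|\Sigma|n)\big)^C\Big)$$
traces.

For example, an adversary who knows $x$ may assign every position its own error probability in $[0,0.49]$. The cost remains quasipolynomial.

**Theorem 1.2 (Exact local laws).** Let $Y$ be $r$-dependent and let $1\le\ell\le n$. Suppose that all probabilities $\Pr(Y_i\cdots Y_{i+\ell-1}=\pi)$, $\pi\in\Sigma^\ell$, are integer multiples of $1/M$. Given $r,\ell,M$, one can recover all of them exactly from
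$$\exp\Big(p^{-1}\big((r+\ell)\log(|\Sigma|n)\big)^C\log(2M)\Big)$$
traces.

The case $r=0$, $\ell=1$ is the problem of [13] with entries of bounded precision.

A *quantum trace* of an $n$-qubit state is a copy in which each qubit has been discarded independently with probability $q$. The receiver holds the remaining qubits in order and is not told which ones were lost.

**Corollary 1.3 (Shallow circuits).** Let $\psi$ be prepared from $|0^n\rangle$ by a depth-$t$ brickwork circuit on a line, whose two-qubit gates have entries in $M^{-1}\mathbb Z[\mathrm i]$. Given $t$ and $M$, single-qubit measurements on
$$\exp\big(p^{-1}(t\log 2n)^C\log(2M)\big)$$
quantum traces suffice to find such a circuit that prepares $\psi$ up to a global phase.

Neither the margin nor the range of dependence can be dropped from Theorem 1.1.

**Theorem 1.4 (Lower bounds).** Fix $p\in(0,1)$ and $\Sigma=\{0,1\}$. There is $c=c(p)>0$ such that the task in Theorem 1.1 requires

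1. at least $\exp(c/\eta)$ traces if $r=0$ and $1/(c\sqrt n)\le\eta\le c$;
2. at least $\exp(cr^{1/3})$ traces if $\eta=2/5$ and $1/c\le r\le c\sqrt n$.

Thus, for a fixed channel and alphabet, quasipolynomial recovery is possible exactly when $(r+1)/\eta$ is polylogarithmic. We do not determine the best exponent $C$, and the one obtained here is large. We also do not treat unknown position-dependent deletion rates, or sources whose correlations merely decay.

### 1.2 History and relation to earlier work

Batu, Kannan, Khanna, and McGregor introduced reconstruction from random deletion traces as a model of sequence alignment [1]. De, O'Donnell, and Servedio [5] and Nazarov and Peres [10] obtained the bound $\exp(O(n^{1/3}))$. Their methods tolerate substitutions at a known rate that is the same at every position. Chase lowered the exponent to $n^{1/5}$, up to logarithms [3].

Burudgunte, Valiant, and Wang proved a quasipolynomial sample bound by a multiscale argument [2]. The paper [11] sharpened that argument, extended it to positive moment functionals, and obtained a quasipolynomial-time decoder. Polynomially many traces do not suffice, even without substitutions [12].

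Both [2] and [11] multiply statistics of the input, and both use that the input is deterministic. For a random input, an expected product differs from the product of expectations. Splitting one trace into several, as in [2], does not remove the difference, since the pieces never contain two independent draws at one position.

Besides their worst-case lower bound, Rivkin, Valiant, and Valiant gave a polynomial algorithm for uniformly random probabilities at small deletion rates [13]. Part 1 of Theorem 1.4 adapts their alternating-bump example. For $r=0$, the hypothesis of Theorem 1.1 is the analogue of Massart's noise condition in learning theory [9]. We know of no earlier subexponential worst-case bound under this hypothesis.

Quantum deletion channels were studied by Leahy, Touchette, and Yao [8]. Learning shallow circuits from local data, when the qubits keep their labels, is treated in [7].

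### 1.3 Proof strategy and additional ingredients

Put $m_i=\Pr(Y_i=1)$ for a binary source. The aim is to estimate weighted sums of products $m_{i_1}\cdots m_{i_k}$ in which indices may repeat. Such a product describes $k$ independent copies of $Y$ whose positions have been aligned.

For independent bits, the simplest case is Newton's identity
$$\sum_i m_i^2=\Big(\sum_i m_i\Big)^2-\sum_{i\ne j}\mathbb E[Y_iY_j].$$
The right side uses two unaligned traces for its first term and one trace for its second. We need a version with many marks and rapidly oscillating weights.

The main new step supplies it. The covariance between one mark and the others is supported on a few positions near those other marks. It is therefore determined by a few polynomial moments, and such moments can be estimated without alignment. Lagrange interpolation then recovers the covariance. Section 2 constructs a norm that traces control and in which this interpolation is stable. Section 3 removes the covariances one mark at a time.

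Once the products are available, we may apply a polynomial to every $m_i$. A majority polynomial rounds $m$ to $x$, up to a negligible error. It remains to decode a deterministic string.

Section 4 proves the separation needed for decoding. Its argument is that of [11, Section 3], building on [2]. We give it in full, with cruder constants, because our variables are not Boolean. Section 5 follows the prefix search of [11] and proves the upper bounds. Section 6 proves Theorem 1.4.

## 2 Arrays controlled by traces

### 2.1 A norm and four bounded operations

Fix a rational $0<\delta\le1/4$ and put
$$\mathbb D=\{z\in\mathbb C:|z-\delta|\le1-\delta\}.$$
This disk lies in the closed unit disk. It contains $1$ and every $z$ with $|z|\le1/2$.

An *array of order $k$* is a finitely supported function $T$ on $k$-tuples of positive integers. The *order type* $\tau$ of a tuple records all inequalities and ties between its entries. If its distinct entries are $j_1<\dots<j_s$, its *gaps* are $g_1=j_1$ and $g_h=j_h-j_{h-1}$. Define
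$$T_\tau(z)=\sum_{i\text{ of type }\tau}T(i)\prod_{h=1}^s z_h^{g_h-1},\qquad \|T\|=\max_\tau\max_{z\in\mathbb D^s}|T_\tau(z)|. \tag{2.1}$$
An array of order zero is a scalar, normed by its absolute value. The norm is invariant under permutations of coordinates and is at most $\sum_i|T(i)|$.

Write $\operatorname{inv}(y)=1/y$ for $y\ne0$, and $\operatorname{inv}(0)=0$.

**Lemma 2.1 (Bounded operations).** Let $R\ge1$ and $N\ge2$ be integers. Let $T$ have order $k\le N$ and support in $[N]^k$, and let $t$ be an integer with $|t|\le2R$. Each of the following operations increases $\|T\|$ by a factor of at most $N^{CR}$:

- (a) summing over one coordinate;
- (b) multiplying by a coordinate $i_u$;
- (c) multiplying by $\mathbf 1[i_u-i_v=t]$ or by $\operatorname{inv}(i_u-i_v+t)$;
- (d) appending a new coordinate equal to $i_u+t$, and discarding entries for which it is not positive.

*Proof.* (a) An order type of the remaining coordinates has at most $2k$ refinements. If the summed coordinate ties with another, the polynomial is unchanged. If it splits gap $h$, set both new variables equal to $z_h$ and multiply by $z_h$. If it comes last, set its variable to $1$.

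(b) On each order type, $i_u$ is a sum of gaps. Multiplication by $g_h$ acts as $1+z_h\partial_{z_h}$. Bernstein's inequality on a disk of radius at least $3/4$ bounds its norm by $1+4N/3$.

(c) On each order type, $i_u-i_v$ is zero or is $\pm G$, where $G$ is a sum of $b\ge1$ consecutive gaps. Only the second case needs proof. Let $f=T_\tau$, and let $f(y;z)$ be obtained by multiplying the corresponding $b$ variables by $y$. Write $f(y;z)=\sum_jy^jf_j(z)$, so that $f_j$ collects the terms with $G=j+b$.

For $z\in\mathbb D^s$ we have $|f(y;z)|\le\|T\|$ when $|y|\le1/2$, and also when $0\le y\le1$. Cauchy's estimate gives $|f_j|\le2^j\|T\|$. This handles the indicator.

Up to sign, the other multiplier is $\operatorname{inv}(j+e)$ for an integer $e\ge1-2R$. The terms with $j<2R$ contribute at most $4^R\|T\|$. The remaining terms contribute
$$\int_0^1y^{e-1}\sum_{j\ge2R}y^jf_j(z)\,dy.$$
For $y\le1/4$, the integrand is at most $2\cdot4^R\|T\|$ by the coefficient bound. For $y\ge1/4$, it is at most $4^{2R}(1+4^R)\|T\|$.

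(d) The case $t=0$ is immediate. For $t=\pm1$, each new polynomial is zero or has one of the forms
$$f,\qquad f|_{z_h=0},\qquad (f-f|_{z_h=0})/z_h.$$
These correspond to a new last position, a tie with a neighbor, and a split gap. Since $|z_h|\ge1/2$ on $\partial\mathbb D$, the maximum principle bounds each by $4\|T\|$. For general $t$, take unit steps and sum out the intermediate coordinates using (a). ∎

### 2.2 Joint moments of local patterns

For $\pi\in\Sigma^\ell$, let $O_i$ be the indicator that $Y_i\cdots Y_{i+\ell-1}=\pi$. Set $O_i=0$ for $i>n-\ell+1$. Put
$$J_c(i_1,\dots,i_c)=\mathbb E[O_{i_1}\cdots O_{i_c}].$$

**Lemma 2.2.** Let $Y$ be any source, $K\ge1$, and $0<\varepsilon<1/2$. From
$$\exp\big(C(\delta p)^{-1}(K\ell\log(|\Sigma|n)+\log(1/\varepsilon))\big)$$
traces, and in time polynomial in this number and the input length, one can compute rational arrays $\widehat J_c$ supported in $[n]^c$ with the following property. With probability at least $2/3$, we have $\|\widehat J_c-J_c\|\le\varepsilon$ for all $c\le K$ and all $\pi$.

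*Proof.* Put $k_0=K\ell$, and let $k\le k_0$ and $a\in\Sigma^k$. Let $\mu_a(i)$ be the probability that $Y$ shows $a$ at positions $i_1<\dots<i_k$. Let $\rho_a(l)$ be the probability that a trace shows $a$ at ranks $l_1<\dots<l_k$. With $i_0=l_0=0$,
$$\sum_l\rho_a(l)\prod_hu_h^{l_h-l_{h-1}-1}=p^k\sum_i\mu_a(i)\prod_h(q+pu_h)^{i_h-i_{h-1}-1}. \tag{2.2}$$
Indeed, the $k$ selected positions must be kept, and each position inside gap $h$ contributes $q+pu_h$. This is the standard generating identity; see [11, Section 4.3] and [4].

Set
$$\varepsilon_1=\varepsilon\ell^{-K}n^{-k_0},\qquad \varepsilon_0=\tfrac12(p/n)^{k_0}\varepsilon_1^{\lceil1/(\delta p)\rceil}.$$
By Hoeffding's inequality, the stated number of traces estimates every $\rho_a(l)$ within $\varepsilon_0$, with probability at least $2/3$. Use linear programming to find numbers $\widehat\mu_a(i)\in[0,1]$ whose images under (2.2) are within $\varepsilon_0$ of these estimates. The true values are feasible. The polynomial
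$$F_a(z)=\sum_i(\widehat\mu_a-\mu_a)(i)\prod_hz_h^{i_h-i_{h-1}-1}$$
is at most $n^{k_0}$ in modulus on the unit polydisk. By (2.2), it is at most $\varepsilon_1^{1/(\delta p)}$ when all $|z_h-q|\le p$.

We continue this bound in all variables at once, as in [11, Section 4.4]. In the coordinate $\omega=(1+z)/(1-z)$, the unit disk, $\mathbb D$, and the disk $|z-q|\le p$ become the half-planes with left edges $0$, $\delta'=\delta/(1-\delta)$, and $q/p$. If $\delta'\ge q/p$, no continuation is needed.

Otherwise, take a point of $\mathbb D^k$ with no coordinate equal to $1$, and replace each $\omega_h$ by $\omega_h-\delta'+v$. Apply the three-lines theorem on $0\le\operatorname{Re}v\le q/p$ at $v=\delta'$. The right edge has weight $\delta'p/q\ge\delta p$. By continuity, in either case,
$$|F_a|\le\varepsilon_1n^{k_0}\quad\text{on }\mathbb D^k. \tag{2.3}$$

The event $O_{i_1}\cdots O_{i_c}=1$ is either impossible or prescribes a word on a union of windows. Define $\widehat J_c(i)$ to be zero or the corresponding value of $\widehat\mu$.

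Fix an order type, and fix $\min(g_h,\ell)$ for every $h\ge2$. There are at most $\ell^K$ such choices, and each determines the prescribed word $a$. Its contribution to $(\widehat J_c-J_c)_\tau(z)$ is zero or a monomial times $F_a$, evaluated at a point whose coordinates are zeros and some of the $z_h$. The zeros force consecutive positions within overlapping windows. Now (2.3) proves the claim. ∎

## 3 Aligning independent copies

Keep the notation of Section 2.2. Put $m_i=\mathbb EO_i$ and $m^{\otimes a}(i)=m_{i_1}\cdots m_{i_a}$. The next statement requires neither a margin nor bounded precision.

**Proposition 3.1 (Products of means).** Let $Y$ be $r$-dependent, $R=r+\ell$, $K\ge1$, and $0<\varepsilon<1/2$. From
$$\exp\Big(C(\delta p)^{-1}\big(K^2R^2\log(|\Sigma|nKR)+\log(1/\varepsilon)\big)\Big)$$
traces, and in time polynomial in this number and the input length, one can compute rational arrays $\widehat T_a$ with the following property. With probability at least $2/3$, we have $\|\widehat T_a-m^{\otimes a}\|\le\varepsilon$ for all $a\le K$ and all $\pi\in\Sigma^\ell$.

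*Proof.* For $a+c\le K$, define
$$T_{a,c}(i)=m_{i_1}\cdots m_{i_a}\,\mathbb E[O_{i_{a+1}}\cdots O_{i_{a+c}}].$$
Call the first $a$ coordinates *separate* and the others *joint*. Lemma 2.2 estimates $T_{0,c}=J_c$, and the target is $T_{a,0}$. We increase $a$ one step at a time. Put $N=n+(K+2)R$.

**The covariance has small support.** Let $a\ge1$. Denote one separate coordinate by $w$ and all other coordinates by $i$. Then
$$T_{a,c}(w,i)=T_{a-1,c+1}(i,w)+V(w,i),\qquad V(w,i)=m_wT_{a-1,c}(i)-T_{a-1,c+1}(i,w). \tag{3.1}$$
Up to the other separate factors, $-V$ is the covariance of $O_w$ with the product at the joint coordinates.

List the *nodes* $i_v+t$, with $v$ joint and $|t|\le R$, as $\xi_1,\dots,\xi_\Lambda$. Repetitions are allowed, and $\Lambda\le3KR$. By $r$-dependence, $V(w,i)=0$ unless $w$ is a node. In particular, $V=0$ when $c=0$.

**Its moments factor.** For $j\ge0$, put $V_j(i)=\sum_ww^jV(w,i)$. By (3.1),
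$$V_j(i)=\Big(\sum_ww^jT_{0,1}(w)\Big)T_{a-1,c}(i)-\sum_ww^jT_{a-1,c+1}(i,w). \tag{3.2}$$
The first term is a scalar times an array. This is the only point at which independent copies are multiplied, and it needs no alignment between them.

**Interpolation.** Define
$$L_\lambda(w;i)=\prod_{\mu<\lambda}\big(1-\mathbf 1[\xi_\mu=\xi_\lambda]\big)\prod_{\mu=1}^{\Lambda}\big(1+(w-\xi_\lambda)\operatorname{inv}(\xi_\lambda-\xi_\mu)\big).$$
If the value $\xi_\lambda$ occurs earlier in the list, this is zero. Otherwise it equals one at $w=\xi_\lambda$ and zero at every other node value. Write $L_\lambda(w;i)=\sum_{j\le\Lambda}w^jL_{\lambda,j}(i)$. The support property gives the exact identity
$$V(w,i)=\sum_{\lambda=1}^\Lambda\mathbf 1[w=\xi_\lambda]\sum_{j=0}^{\Lambda}L_{\lambda,j}(i)V_j(i). \tag{3.3}$$

Equations (3.1)–(3.3) express $T_{a,c}$ through arrays with fewer separate coordinates. Define $\widehat T_{a,c}$ by the same formulas applied to the estimates. Each step enlarges the range of positions by at most $R$, so all supports remain within $[N]$.

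**Stability.** Let $e_a$ be the largest error, in norm, among estimates with at most $a$ separate coordinates. Suppose $e_{a-1}\le1$. Every true array $T_{a,c}$ has norm at most $N^K$. Parts (a) and (b) of Lemma 2.1 therefore bound the error in (3.2), for $j\le\Lambda$, by $N^{CKR^2}e_{a-1}$.

Each $L_{\lambda,j}$ expands into at most $8^\Lambda$ signed products. Each product has at most $3\Lambda$ factors. These factors are constants of size at most $R$, or multipliers from parts (b) and (c). The factor $\mathbf 1[w=\xi_\lambda]$ in (3.3) is operation (d). Hence
$$e_a\le N^{CKR^2}e_{a-1}.$$
Apply Lemma 2.2 with accuracy $\varepsilon N^{-CK^2R^2}$, and take $\widehat T_a=\widehat T_{a,0}$.

For each pattern there are $O(K^2)$ arrays, each with at most $N^K$ entries. A step introduces only denominators dividing a power of $(N+2R)!$ with exponent at most $\Lambda$, and the denominators of the initial estimates. Thus all bit lengths and the running time satisfy the stated bound. ∎

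## 4 Separation for real-valued strings

Let $h$ be the least integer with $100^{1-2^h}\le1/n$. For the rest of the upper-bound proofs, set
$$D=4^h=O(\log^2 2n),\qquad \delta=10^{-6}/D.$$

A *moment functional* is a real linear functional $\mathcal E$ on polynomials of degree at most $D$ in $X_1,\dots,X_n$, extended complex linearly. We require that $\mathcal E[1]=1$, that $\mathcal E$ has modulus at most one on each monomial, and that $\mathcal E[|P|^2]\ge0$ whenever $\deg P\le D/2$. Conjugation acts only on coefficients, and no Boolean relation is imposed.

**Proposition 4.1.** Let $x\in[0,1]^n$, let $\mathcal E$ be a moment functional, and put $\Delta[P]=\mathcal E[P]-P(x)$. Suppose that $\Delta$ vanishes on polynomials in $X_1,\dots,X_{d-1}$ and that $|\Delta[X_d]|\ge1/M$, where $M\ge1$. Then, for some $k\le D$, the array $\Delta_k(i)=\Delta[X_{i_1}\cdots X_{i_k}]$ satisfies
$$\|\Delta_k\|\ge8\zeta,$$
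where $\zeta=\zeta(n,M)$ is a power of two with $\log(1/\zeta)\le(\log2n)^C\log(2M)$.

### 4.1 Tree statistics

A *tree statistic* of order $k$ is specified by a rooted tree with $k$ vertices. Each vertex receives a position in $[n]$. On each edge, the parent's position minus the child's is a number $g$, required to be either nonnegative or positive according to the edge. The edge has weight $e^{(-a+\mathrm i\theta)g}$, where
$$a>0,\qquad \theta^2\le10^6a. \tag{4.1}$$

Let $f_j$ be the sum, over assignments with the root at $j$, of the product of all edge weights and all variables at the assigned positions. Its coefficients have absolute sum at most $H=\prod_{\text{edges}}(1+1/a)$. It uses only positions up to $j$, so $\Delta[f_j]=0$ for $j<d$. Define
$$\operatorname{sig}_f(s,\omega)=\sum_j\Delta[f_j]\,e^{(-s+\mathrm i\omega)(j-d)}.$$

**Lemma 4.2 (Squaring the scale).** There is an absolute $C_0$ with the following property. Let $0<s\le1$, $b=s^2/100$, $|\omega|\le100s$, and $4k\le D$. Suppose
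$$|\operatorname{sig}_f(s,\omega)|\ge e^{-E},\qquad E\ge C_0\log(2H/s).$$
Then a tree statistic $f'$ of order at most $4k$, with $H'\le H^4(1+1/b)^3$, satisfies $|\operatorname{sig}_{f'}(b,\omega')|\ge e^{-C_0E}$ for some $|\omega'|\le100b$.

*Proof.* Put $C_1=10^6$, $C_2=10C_1$, $\sigma=\sqrt{C_2E}/b$, and $W(l)=e^{-l^2/(2\sigma^2)}$. Define
$$A(t)=\sum_jf_jW(j-d)e^{\mathrm it(j-d)},\qquad P(\xi)=\sum_{l\ge0}\Delta[f_{d+l}]W(l)e^{-\xi l}.$$
Thus $P(-\mathrm it)=\Delta[A(t)]$. For large $C_0$, we have $|A(t)(x)|\le e^E$ for real $t$, and $|P|\le e^E$ on the right half-plane. The same choice of $C_0$ absorbs the polynomial factors in $H$ and $1/s$ below.

**Most frequencies carry a signal.** Let $Z$ be a centered normal variable of variance $\sigma^{-2}$. Since $W(l)\mathbb Ee^{Zl}=1$,
$$\operatorname{sig}_f(s,\omega)=\mathbb E\,P(s-Z-\mathrm i\omega).$$
Under the tilt $W(l)e^{Zl}$, the mean of $Z$ becomes $l/\sigma^2$. Splitting the sum at $l=s\sigma^2/4$ shows that $|Z|>s/2$ contributes at most
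$$6H(1+1/s)e^{-s^2\sigma^2/32}\le e^{-2E}.$$
Consequently $|P(s_1-\mathrm i\omega)|\ge e^{-E}/2$ for some $s_1\in[s/2,3s/2]$. The Poisson inequality for $\log|P|$ gives
$$\int_{\mathbb R}\big(E-\log|\Delta[A(t)]|\big)\frac{s_1\,dt}{\pi(s_1^2+(t-\omega)^2)}\le3E.$$
The integrand is nonnegative, and the density is at least $10^{-5}/s$ on $[0,3s]$. Call $t\in[0,3s]$ *good* if $|\Delta[A(t)]|\ge e^{-C_1E}$. The other points of this interval have measure at most $0.3s$.

**A product of small total frequency carries a signal.** Consider products of one to four factors $A(t)$ or $\overline{A(t)}$, with $t\in[0,3s]$. Give these factors frequencies $t$ and $-t$ respectively. We claim that some such product $G$, with total frequency at most $b$ in modulus, has
$$|\Delta[G]|\ge e^{-C_2E}. \tag{4.2}$$

Suppose otherwise. Then
$$|\mathcal E[A(t)]|^2\le\mathcal E[|A(t)|^2]\le|A(t)(x)|^2+e^{-C_2E},$$
so $|A(t)(x)|\ge e^{-C_1E}/3$ for every good $t$.

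Choose a good $\lambda\in[0,s]$ and a chain $0=y_0\le\dots\le y_I=\lambda$ with steps at most $b$ and $1\le I\le1+s/b$. For $0<i<I$, choose $t_i\in[0,2s]$ such that both $t_i$ and $t_i+y_i$ are good. Let $U_0=1$. Let $U_i$ be $A(t_i+y_i)\overline{A(t_i)}$ for $0<i<I$, and let $U_I$ be $A(\lambda)$, each divided by its value at $x$.

By assumption, $\mathcal E[|U_i|^2]$ and $\mathcal E[U_i\overline{U_{i-1}}]$ are within $\gamma=81e^{-6C_1E}$ of one. In the seminorm induced by $\mathcal E$, consecutive $U_i$ therefore have distance at most $2\sqrt\gamma$. Hence $|\mathcal E[U_I]-1|\le2I\sqrt\gamma$, and
$$|\Delta[A(\lambda)]|\le18Ie^{E-3C_1E}<e^{-C_1E}.$$
This contradicts the choice of $\lambda$ and proves (4.2).

**Conversion to a tree statistic.** Let $G$ have $v\le4$ factors. Sort their root positions as $j_1\le\dots\le j_v$, breaking ties by factor index. This gives at most $24$ cases. Fix one, and let $t_1,\dots,t_v$ be the signed frequencies in sorted order.

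For every real $\beta$,
$$W(l)=\frac{\sigma}{\sqrt{2\pi}}\int_{\mathbb R}\exp\big(\sigma^2(\beta+\mathrm iu)^2/2+(\beta+\mathrm iu)l\big)\,du.$$
Use $\beta_i=b$ for $i<v$ and $\beta_v=-vb$. With $c_i=\beta_i+\mathrm i(u_i+t_i)$, we have
$$\sum_{i\le v}c_i(j_i-d)=\Big(\sum_{i\le v}c_i\Big)(j_v-d)-\sum_{i<v}(c_1+\dots+c_i)(j_{i+1}-j_i).$$
Join each root to the next one by an edge with the displayed weight, whose damping is $ib\ge b$. The resulting tree $f'$ has $H'\le H^4(1+1/b)^3$. The case under consideration becomes an integral of $\operatorname{sig}_{f'}(b,\omega')$, where $\omega'=\sum_i(u_i+t_i)$.

The integrating measure has total variation at most $e^{10C_2E}$. The part on which some $|u_i|>20b$ has variation at most $8e^{-190C_2E}$. Every integrand is at most $2H'(1+1/b)\le e^E$ in modulus.

By (4.2), some case and some $u$ with all $|u_i|\le20b$ give a signal of modulus at least $e^{-12C_2E}$. For this choice, $|\omega'|\le81b$. The new edges have $|\theta|\le70s$, so they satisfy (4.1). ∎

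### 4.2 Iteration

*Proof of Proposition 4.1.* Begin with $f_j=X_j$ and $s_0=1$. The average of $\operatorname{sig}_f(1,\omega)$ over $[-\pi,\pi]$ is $\Delta[X_d]$. Hence some $\omega$ in that interval gives a signal of modulus at least $1/M$.

Apply Lemma 4.2 a total of $h$ times. The scales are $s_j=100^{1-2^j}\ge1/(100n^2)$. At step $j$ the order is at most $4^j$, and $\log H\le C4^j\log(2n)$. Taking $C_0\ge4$, we may therefore use $E_j=CC_0^j\log(2Mn)$.

At the last scale $s_h\le1/n$, so
$$\Big|\sum_j\Delta[f_j]e^{(-s_h+\mathrm i\omega)j}\Big|\ge e^{-E_h-1}.$$
Regard the exponential as the weight of one more edge, from position $0$ to the root. It also satisfies (4.1).

Let $k\le D$ be the final order. On each of the at most $k^k$ order types, the total weight is zero or equals $\prod_iz_i^{g_i}$, where $z_i$ is the product of the parameters of the edges crossing gap $i$. There are between one and $D$ such edges. By Cauchy–Schwarz, $z_i=e^{-a+\mathrm i\theta}$ with $\theta^2\le10^6Da$. Thus
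$$\operatorname{Re}\frac{1+z_i}{1-z_i}=\frac{\sinh a}{\cosh a-\cos\theta}\ge\frac1{1+10^6D/2}\ge\frac{\delta}{1-\delta},$$
which means $z_i\in\mathbb D$. We conclude that $\|\Delta_k\|\ge D^{-D}e^{-E_h-1}$. Since $2^h=O(\log2n)$, this has the required size. ∎

## 5 The decoders

### 5.1 Decoding a string on a grid

**Proposition 5.1.** Let $x\in\{0,1/M,\dots,1\}^n$ and $\zeta=\zeta(n,M)$. Suppose rational arrays $\nu_k$ satisfy $\|\nu_k-x^{\otimes k}\|\le\zeta/2$ for all $k\le D$. Then $x$ can be computed in time polynomial in $M$, $(n/\zeta)^D$, and the length of these arrays.

*Proof.* Choose a net of Gaussian rational points in $\mathbb D$ with mesh $\zeta/(2Dn^{D+1})$.

For a proposed prefix of grid values, substitute those values for the first variables. Take the nonconstant moments of the remaining variables as unknowns. Require that they define a moment functional $\mathcal E$, and write $\mathcal E_k(i)=\mathcal E[X_{i_1}\cdots X_{i_k}]$. Also require that the real and imaginary parts of $(\mathcal E_k-\nu_k)_\tau(z)$ lie in $[-\zeta,\zeta]$, for every $k\le D$, every $\tau$, and every tuple $z$ of net points. This is a rational semidefinite feasibility problem.

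Suppose only the last entry of the prefix is wrong. A feasible $\mathcal E$ would give $|(\Delta_k)_\tau|\le2\zeta$ on the net. The entries of $\Delta_k$ have modulus at most two, so the choice of mesh would give $\|\Delta_k\|\le3\zeta$. Proposition 4.1 excludes this.

Suppose instead that the prefix is correct. Mix its true completion with the uniform measure on the cube of remaining variables, giving the latter weight $\zeta/(8n^D)$. The resulting moment matrix is positive definite, and every inequality is strict. This point is rational, with bit length polynomial in the size of the program. The feasible set therefore contains a ball whose inverse radius has polynomial bit length.

The ellipsoid method [6] finds a feasible point in polynomial time whenever such a ball exists. Positive semidefiniteness is tested exactly by Gaussian elimination. If no variables remain, the constraints are checked directly. We stop each run at the polynomial time bound.

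Testing all $M+1$ extensions of a correct prefix thus identifies its unique correct extension. Repeat this $n$ times. If no extension is accepted, halt with an arbitrary output. ∎

### 5.2 Proofs of the upper bounds

*Proof of Theorem 1.2.* For each pattern $\pi$, the sequence $m$ lies on the grid. Apply Proposition 3.1 with $K=D$ and $\varepsilon=\zeta/2$, and then apply Proposition 5.1. Both $D$ and $1/\delta$ are $O(\log^22n)$, and there are $|\Sigma|^\ell$ patterns. This gives the stated bounds. ∎

*Proof of Theorem 1.1.* Take $\ell=1$ and $\zeta=\zeta(n,1)$. Fix a letter $\pi$ and put $y_i=\mathbf 1[x_i=\pi]$. Then $m_i\ge1/2+\eta$ if $y_i=1$, and $m_i\le1/2-\eta$ otherwise. Define
$$\varphi(u)=\Pr\big(\operatorname{Bin}(B,u)>B/2\big),\qquad B=\big\lceil\eta^{-2}\log(4Dn^D/\zeta)\big\rceil.$$
By Hoeffding's inequality, $|\varphi(m_i)-y_i|\le\zeta/(4Dn^D)$. It follows that
$$\|\varphi(m)^{\otimes k}-y^{\otimes k}\|\le\zeta/4\qquad(k\le D).$$

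The polynomial $\varphi$ has degree at most $B$ and no constant term. Its coefficients have absolute sum at most $3^B$. Hence $\varphi(m)^{\otimes k}$ is a linear combination of arrays $m_{i_1}^{e_1}\cdots m_{i_k}^{e_k}$, with $1\le e_u\le B$ and total coefficient mass at most $3^{BD}$.

Each of these arrays is obtained from $m^{\otimes(e_1+\dots+e_k)}$ by restricting to a diagonal. Such a restriction only selects some of the order types in (2.1), so it does not increase the norm.

Apply Proposition 3.1 with $K=BD$ and $\varepsilon=3^{-BD}\zeta/4$. Forming the same linear combinations of the estimates gives arrays $\nu_k$ with $\|\nu_k-y^{\otimes k}\|\le\zeta/2$. Proposition 5.1 recovers $y$. Doing this for every letter recovers $x$. Since $K\le\eta^{-2}(\log2n)^C$, the resource bounds follow. ∎

*Proof of Corollary 1.3.* Measure each received qubit in a uniformly random Pauli basis, recording the basis and the outcome. This has the same law as measuring all $n$ qubits and then deleting records. We therefore obtain traces of a source over six letters.

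Sets of qubits at distance greater than $2t$ have disjoint backward light cones, so this source is $2t$-dependent. Put $\ell=\min(n,2t+1)$. The light cone of a window of length $\ell$ contains at most $g=O(t^2)$ gates. Its outcome probabilities are thus multiples of $6^{-\ell}M^{-2g}$. Theorem 1.2 recovers all of them.

There are at most $(2M+1)^{32}$ admissible gates, and each window constrains $O(t)$ consecutive columns of the circuit. Dynamic programming along the line finds a circuit with the recovered window laws, in time $\operatorname{poly}(n)(2M)^{O(t^2)}$. Let $\psi'$ be its output.

The measurement is informationally complete, so $\psi'$ and $\psi$ have equal reduced states on every window. If $U$ is the true circuit, each projector $U|0\rangle\langle0|_iU^*$ acts within one window. All these projectors have expectation one in $\psi$, and hence in $\psi'$. Thus $U^*\psi'$ is a multiple of $|0^n\rangle$. ∎

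## 6 Necessity of the hypotheses

Regard signed measures on binary words as a Banach algebra under concatenation, with norm $\|\cdot\|_1$. A bit with mean $u$ has trace law
$$\beta_u=q+p\big(u[1]+(1-u)[0]\big),$$
where $[0]$ and $[1]$ are the one-letter words. For $u\in[0,1]$ and integers $L\ge1$, $j\ge0$,
$$\|\beta_u^L(1-\beta_u)^j\|_1\le(L+j+1)^{1/2}\big(j/(Lpq)\big)^{j/2}. \tag{6.1}$$
To see this, view the element as the polynomial $(q+py)^L(p(1-y))^j$ in an element $y$ of norm one. Bound the sum of its coefficients by Cauchy–Schwarz and Parseval. On the unit circle, use $|q+py|^2=1-pq|1-y|^2$ and maximize over $|1-y|$.

If two admissible sources with different strings $x$ have trace laws within $\epsilon$, recovery needs $\Omega(1/\epsilon)$ traces. Below, $\nabla$ denotes the forward difference operator.

*Proof of Theorem 1.4, part 1.* Let $w$ be a large half-integer with $w\le\sqrt n/4$. Put $G(u)=2^{-(u/w)^2}$, $B=\lceil w^2\rceil$, and $\beta=\beta_{2/5}$. Define
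$$\Phi(v)=\prod_{i=-B}^{B}\beta_{2/5+(-1)^iG(i+v)/5},\qquad S_t=\beta^{N_1+t}\Phi(t)\beta^{N_2-t}.$$
The product is taken in increasing order of $i$. Here $N_1+N_2+2B+1=n$ and $N_1,N_2\ge n/4$.

For an integer $0\le t\le w$, the element $S_t$ is the trace law of independent bits. The bit at centered position $j$ has mean $2/5+(-1)^{j-t}G(j)/5$ when $|j-t|\le B$, and mean $2/5$ otherwise. Since $G(w)=1/2$ and $w$ is a half-integer, every mean is at distance $\Omega(1/w)$ from $1/2$. The majority strings of $S_0$ and $S_1$ differ. Moreover,
$$\|S_t-S_{t\bmod2}\|_1\le Cw\,2^{-(w-1)^2}. \tag{6.2}$$

For complex $|v|\le w/10$, each mean $u$ appearing in $\Phi(v)$ has real part in $[0.19,0.61]$. Its imaginary part is at most $C(|v|/w)2^{-(i/w)^2/2}$ in modulus. Since $\|\beta_u\|_1\le1+4(\operatorname{Im}u)^2$, we obtain
$$\|\Phi(v)\|_1\le\exp(C|v|^2/w).$$

Take $k=\lfloor c_1w\rfloor$ for a small absolute $c_1$. Cauchy's estimate on circles of radius $4k$ bounds each $j$th difference of $\Phi$ on $\{0,\dots,k\}$, for $j\le k$, by $4^{-j}e^{k/10}$. With $L=\lceil16w/(pq)\rceil$, equation (6.1) bounds the $j$th differences of the two outer factors by $O_p(\sqrt w)\,4^{-j}$.

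The discrete Leibniz rule has $3^k$ terms, so
$$\|\nabla^kS_0\|_1\le O_p(w)(3/4)^ke^{k/10}.$$
By (6.2), $\nabla^kS_0$ equals $\pm2^{k-1}(S_0-S_1)$ up to an error of norm $Cw2^{k-(w-1)^2}$. Hence $\|S_0-S_1\|_1\le e^{-\Omega(w)}$. Choose $w$ to be a small constant multiple of $1/\eta$. ∎

*Proof of part 2.* Put $k=\lfloor r/2\rfloor-1$ and $j=\lfloor c_1k^{1/3}\rfloor$. For $|y|=1$, let
$$s=\frac{-(1-y)^2}{4y}\in[0,1],\qquad F(y)=\Pr\big(\operatorname{Bin}(k,s)<j\big).$$
Then $F$ is a real Laurent polynomial of degree at most $k$. On the circle it lies in $[0,1]$, and it is at most $e^{-ks/8}$ when $ks\ge2j$.

Parseval and Cauchy–Schwarz bound the absolute coefficient sum of $(1-y)F$ by $C\sqrt k\,(j/k)^{3/4}$. For small $c_1$, this is at most $1/10$. Write $(1-y)F=F^+-F^-$ with nonnegative coefficients. The two parts have the same mass $\kappa\le1/10$.

Consider two sources consisting of zeros and a single one. The centered position of the one has generating function $(1+F^-)/(1+\kappa)$ or $(y+F^+)/(1+\kappa)$. Both sources are $r$-dependent and have margin at least $2/5$. Their majority strings place the one at positions $0$ and $1$ respectively.

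The difference of the two generating functions is $(1-y)(1-F)/(1+\kappa)$. Now $1-F$ is divisible by $s^j$, with quotient at most $k^j$ on the circle. The difference therefore equals $(1-y)^{2j}Q(y)$, where $Q$ has absolute coefficient sum at most $2\sqrt{2k+1}\,(k/4)^j$.

A one at position $i$ gives the trace law $\beta_0^{N_1+i}\beta_1\beta_0^{N_2-i}$, where $N_1+N_2+1=n$ and $|N_1-N_2|\le1$. Apply the Leibniz rule and (6.1) with $L=\lceil k^2/(pq)\rceil$, which is possible because $r\le c\sqrt n$. The $2j$th differences in $i$ have norm at most $O_p(k^2)\,4^j(2j/k^2)^j$.

The two trace laws are thus within $O_p(k^3)(2j/k)^j\le e^{-j}$ for large $k$. ∎
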